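# How Much KL Reduction Is Enough? Sharp Thresholds for Forward and Reverse KL Greedification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate greedification moves a policy toward the Boltzmann distribution over its action values by reducing the reverse KL (RKL) or the forward KL (FKL). Chan et al. (2022) gave a conservative condition under which FKL reduction improves the policy, and asked how much reduction of either divergence yields convergence. We replace their condition by a bound that is attained in every finite MDP. We then find the critical factor by which the divergence must be multiplied at each iteration to guarantee convergence. For the RKL, a factor independent of the temperature suffices. For the FKL, the critical factor is exponentially small in $b$, the range of the soft values divided by the temperature. With discount $\gamma$, the exponent is $\gamma b$ for reduction in every state and $\min\{2\gamma,1\}b$ for reduction on average. If the iteration starts from the uniform policy, both exponents become $b\max_{\ell\ge1}(\gamma+\dots+\gamma^\ell)/(\ell+1)$. Each exponent is established by a convergence proof and a matching oscillating example.

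## 1. Introduction

Soft policy iteration evaluates a policy and then replaces it by the Boltzmann distribution over its action values. A parameterized policy can usually make only part of this move. The optimizer lowers a divergence to the target, stops, and receives a new target. One would like to know when it is safe to stop.

Chan et al. (2022) studied this question for a single step. Extending a lemma of Haarnoja et al. (2018), they proved that the change in performance is proportional to the average RKL reduction under the new policy's state distribution. They also showed that FKL reduction can hurt, while a sufficiently large reduction guarantees improvement. Their RKL result is an identity, but their FKL result is loose. It needs two side conditions, and one of them fails near the optimal policy, so it cannot be iterated to obtain convergence. They left open how much reduction per step is needed for convergence, for both divergences.

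To our knowledge, later work has not settled this question. Error propagation analyses assume an absolute bound on the greedification error (Bertsekas and Tsitsiklis, 1996; Geist et al., 2019; Xiong et al., 2024). Asad et al. (2025) consider both projections and prove guarantees for the RKL variants. Sanokowski et al. (2026) fit the actor with the FKL and compare the two KL directions for Gaussians, but their convergence result is for exact updates with a fixed critic. Laroche and Tachet des Combes (2022) show that a gradient step on the zero-temperature FKL can lower the value.

We make the following contributions for finite MDPs.

1. We compute the largest RKL compatible with a given FKL. This gives an improvement guarantee that is attained, has no side conditions, and strictly contains that of Chan et al.
2. We prove geometric convergence when each step multiplies the FKL by a small enough constant, although individual steps may make the policy worse. The reduction may hold in each state or only on average.
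3. We construct matching counterexamples, including one that starts from the uniform policy. Together with simpler bounds for the RKL, they show an exponential gap between the two divergences.

## 2. Problem Formulation

We consider an MDP with finitely many states, $n\ge2$ actions, rewards $r$, transition kernel $P$ and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$, let $\tau>0$ be the temperature, and let $\mathcal H$ denote entropy. The soft values of a policy $\pi$ are

$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(r(S_t,A_t)+\tau\mathcal H(\pi(\cdot|S_t))\big)\,\Big|\,S_0=s\Big],\qquad Q^\pi=r+\gamma PV^\pi .$$

For a fixed start distribution, $\eta(\pi)$ is the expected initial value and $d^\pi$ is the normalized discounted state distribution.

The *target* of $\pi$ is $q^\pi(a|s)\propto\exp(Q^\pi(s,a)/\tau)$. The RKL of a candidate $\pi'$ is $\mathrm{KL}(\pi'\|q^\pi)$ and its FKL is $\mathrm{KL}(q^\pi\|\pi')$. Both are functions of the state. Policies that take part in an update are assumed to have full support.

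The soft Bellman operator $TV(s)=\tau\log\sum_a\exp((r+\gamma PV)(s,a)/\tau)$ is monotone and is a $\gamma$-contraction in the maximum norm. Its fixed point $V^*$ is the optimal soft value (Geist et al., 2019). Direct substitution gives $TV^\pi-V^\pi=\tau\,\mathrm{KL}(\pi\|q^\pi)$. The RKL identity of Chan et al., a soft form of the performance difference lemma (Kakade and Langford, 2002), reads

$$V^{\pi'}-V^\pi=\tau\,(I-\gamma P^{\pi'})^{-1}\big[\mathrm{KL}(\pi\|q^\pi)-\mathrm{KL}(\pi'\|q^\pi)\big],\tag{1}$$

where $P^{\pi'}$ is the state transition matrix of $\pi'$.

Let $v_-$ and $v_+$ be the smallest and largest values of $V^\pi(s)$ over all states and all policies, including deterministic ones. The MDP has *range at most $b$* if $v_+-v_-\le\tau b$. For rewards in $[0,1]$ one can take $b=H(1/\tau+\log n)$.

**Lemma 1 (Range of the Target).** *For every $\pi$ we have $Q^\pi\ge v_-$ and $TV^\pi\le v_+$. Hence $q^\pi(a|s)\ge e^{-b}$ and $b\ge\log n$.*

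All proofs are in Appendix A.

## 3. Theoretical Results on Policy Improvement

### 3.1 The Largest RKL at a Given FKL

Write $d(x,y)=x\log(x/y)-x+y\ge0$, so that $\mathrm{KL}(p\|p')=\sum_a d(p_a,p'_a)$. We start with a simplified form of an inequality of Sason and Verdú (2016), which Chan et al. also use.

**Lemma 2 (Exchanging the Arguments).** *For $x,y>0$ and $L\ge0$ with $x\le e^Ly$, we have $d(x,y)\le(1+L)\,d(y,x)$. In particular, $\mathrm{KL}(\pi'\|q^\pi)\le(1+b)\,\mathrm{KL}(q^\pi\|\pi')$.*

The exact relation depends on the target only through its smallest probability. Let $\mathrm{kl}(x,y)$ be the KL divergence between Bernoulli distributions with means $x$ and $y$. For $m\in(0,1/2]$ and $F\ge0$, define

$$\Psi_m(F)=\mathrm{kl}(p,m),\qquad\text{where }p\in[m,1)\text{ is the unique solution of }\mathrm{kl}(m,p)=F.$$

**Lemma 3 (Largest RKL at a Given FKL).** *If $q$ has smallest probability $m>0$, then*

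$$\max\{\mathrm{KL}(\pi\|q):\mathrm{KL}(q\|\pi)=F\}=\Psi_m(F).$$

*The maximum is attained by raising a least likely action to probability $p$ and scaling the other actions by a common factor.*

Prelov (2019) solved the analogous problem with total variation in place of the FKL. Guntuboyina et al. (2014) treat sharp inequalities in which both distributions vary. Our proof uses the interpolation method for moment problems (Karlin and Studden, 1966).

### 3.2 Policy Improvement with the FKL

Fix $\pi_{\rm old}$ and its target $q$. Put $m(s)=\min_aq(a|s)$, $R=\mathrm{KL}(\pi_{\rm old}\|q)$ and $F=\mathrm{KL}(q\|\pi_{\rm new})$. In this subsection $\mathbb E$ averages over $S\sim d^{\pi_{\rm new}}$.

**Theorem 4 (Sharp Improvement Bound for the FKL).** *For every $\pi_{\rm new}$,*

$$\eta(\pi_{\rm new})-\eta(\pi_{\rm old})\ \ge\ \tau H\,\mathbb E\big[R(S)-\Psi_{m(S)}(F(S))\big].\tag{2}$$

*For every MDP, every $\pi_{\rm old}$ and every function $F\ge0$, some $\pi_{\rm new}$ with FKL equal to $F$ attains equality.*

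*In particular, $\mathbb E F\le\mathbb E R/(1+b)$ implies $\eta(\pi_{\rm new})\ge\eta(\pi_{\rm old})$. For each $\gamma$, the factor $1+b$ is optimal up to $1+o(1)$ as $b\to\infty$.*

For comparison, let $X=-\sum_aq(a|\cdot)\log\pi_{\rm old}(a|\cdot)$. The proposition "Improvement Under Average Sufficient FKL Reduction" of Chan et al. assumes that the FKL increases in no state and that

$$\mathbb ER\ge\mathbb EX,\qquad \mathbb EF\le\frac12\left(\frac{\tau\,(\mathbb ER-\mathbb EX)}{\|Q^{\pi_{\rm old}}\|_\infty}\right)^2.\tag{3}$$

**Proposition 5 (Comparison).** *Condition (3) implies that the right side of (2) is nonnegative. Condition (3) fails for every $\pi_{\rm old}$ in a neighborhood of the optimal policy, even when $\pi_{\rm new}=q$.*

Theorem 4 compares the new FKL with the old *RKL*. An optimizer that descends the FKL instead measures progress against the old *FKL*. We turn to that criterion next.

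## 4. Theoretical Results on Convergence

### 4.1 Definitions and Main Result

For a sequence of policies $\pi_0,\pi_1,\dots$, write $V_k,Q_k,q_k$ for the values and target of $\pi_k$. The sequence *converges* if $V_k\to V^*$.

**Definition 6 (Reduction by a Factor).** The sequence *reduces the FKL by $\lambda$ per state* if, for all $k$ and in every state,

$$\mathrm{KL}(q_k\|\pi_{k+1})\le\lambda\,\mathrm{KL}(q_k\|\pi_k).$$

It does so *on average* if this inequality holds after averaging both sides under a fixed state distribution $\mu$ with $\min_s\mu(s)\ge\mu_0>0$. RKL reduction is defined by exchanging the arguments.

Smaller $\lambda$ demands more reduction. The factor plays the role of the forcing term in inexact Newton methods (Dembo et al., 1982).

**Definition 7 (Critical Factor).** Fix $\gamma$, $b$, a type of reduction and, in the average case, $\mu_0$. The *critical factor* $\lambda^*$ is the supremum of those $\lambda$ for which every such sequence converges, in every MDP with discount $\gamma$ and range at most $b$.

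Define

$$c(\gamma)=\max_{\ell\ge1}\frac{\gamma+\gamma^2+\dots+\gamma^\ell}{\ell+1},$$

and from now on let $\ell$ be a maximizer. We have $c(\gamma)=\gamma/2$ for $\gamma\le1/2$, $c(\gamma)<\gamma$ always, and $c(\gamma)\to1$ as $\gamma\to1$.

**Theorem 8 (Critical Factors for the FKL).** *Fix $\gamma\in(0,1)$ and $\mu_0\le1/(\ell+4)$. As $b\to\infty$, the following hold.*

*(a) For per-state reduction, $\Omega(b^{-2})\,e^{-\gamma b}\le\lambda^*\le(1+o(1))\,e^{-\gamma b}$. If $\gamma>1/2$, then*
$$\lambda^*=(1+o(1))\,e^{-\gamma b}.$$

*(b) For reduction on average,*
$$\lambda^*=(1+o(1))\,(e^{-b}+e^{-2\gamma b}).$$

*(c) If $\pi_0$ is required to be uniform, then for both types of reduction*
$$\lambda^*=e^{-(c(\gamma)+o(1))\,b}.$$

The restriction on $\mu_0$ only leaves room for the states of the counterexamples. The theorem follows from Propositions 10, 11 and 13. We first record the corresponding facts for the RKL.

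### 4.2 Convergence with the RKL

**Proposition 9 (Critical Factors for the RKL).** *For per-state RKL reduction, $\lambda^*=1$. For reduction on average with $\mu_0\le1/3$,*

$$\frac{\mu_0}{\mu_0+\gamma H}\ \le\ \lambda^*\ \le\ \frac{\mu_0}{\mu_0+(1-2\mu_0)\gamma H}+o(1)\qquad(b\to\infty).$$

*The lower bounds hold for every $b$, and convergence below them is geometric.*

The per-state statement follows from the usual argument for damped policy iteration, as in Bhandari and Russo (2021). We include it as a baseline.

### 4.3 Counterexamples for Convergence under FKL Reduction

Giving an action probability $e^{-D}$ adds about $q(a)D$ to the FKL. This is cheap while $q(a)$ is tiny. If the next target raises $q(a)$ by a factor $\Lambda$, the same term becomes $\Lambda$ times larger. Removing it then counts as a large reduction, even if the update also selects a bad action and suppresses another one. The resulting changes in value keep the target moving.

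**Proposition 10 (Two-Cycles).** *For all $\gamma$ and $\tau$, there are deterministic MDPs with rewards in $\{0,1\}$ in which two policies with different values can alternate forever while reducing the FKL by $\lambda$:*

*(a) per state, for every $\lambda>e^{-\gamma H/\tau}$, with two states and range $H\log(e^{1/\tau}+2)$;*

*(b) on average under uniform $\mu$, for every $\lambda>\dfrac{1+e^{(1-2\gamma)H/\tau}}{1+e^{H/\tau}}$, with four states and range $H\log(e^{1/\tau}+1)$.*

For example, with $\gamma=0.9$ and $\tau=0.1$, multiplying the FKL by $10^{-39}$ in every state at every step does not guarantee convergence.

These cycles begin at extreme policies. The next result shows that an exponentially small factor is also needed from the usual initialization.

**Proposition 11 (Oscillation from the Uniform Policy).** *Fix $\gamma$ and $0<c'<c(\gamma)$. For all large $b$, there is a deterministic MDP with $\ell+4$ states and range at most $b$ in which a sequence starts at the uniform policy, reduces the FKL by $e^{-c'b}$ per state, and does not converge.*

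The construction uses a chain on which policy iteration discovers one state per step, as in the lower bound of Johnson et al. (2023). The $j$-th discovery multiplies a target probability by about $e^{\gamma^jb}$. After $\ell$ discoveries and $\ell+1$ reductions, the permitted FKL is about $\lambda^{\ell+1}e^{(\gamma+\dots+\gamma^\ell)b}$. Oscillation can start once this quantity is large, which explains the form of $c(\gamma)$.

### 4.4 Convergence under Sufficient FKL Reduction

The following lemma limits how much a change of target can inflate the FKL. The coefficient of its first term is exactly $\Lambda$, which gives the sharp constants in Theorem 8. Its second term is an RKL, and so is controlled by the suboptimality of the policy.

**Lemma 12 (Moving the Target).** *If $q,q',\pi$ have full support and $q'\le\Lambda q$, then*

$$\mathrm{KL}(q'\|\pi)\le\Lambda\,\mathrm{KL}(q\|\pi)+(1+\log\Lambda)\,\mathrm{KL}(\pi\|q').$$

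**Proposition 13 (Convergence under Sufficient FKL Reduction).** *Let $K=CH^2(1+b)^2$, where $C=1$ for per-state reduction and $C=1/\mu_0$ for reduction on average. A sequence that reduces the FKL by $\lambda$ converges geometrically in each of the following cases.*

*(a) The reduction is per state and $\lambda<\big(e^{\gamma b}+Ke^{\min\{\gamma,1-\gamma\}b}\big)^{-1}$.*

*(b) The reduction is on average and $\lambda<(\bar\Lambda+K)^{-1}$, where $1/\bar\Lambda=e^{-b}+(1-e^{-b})e^{-2\gamma b}$.*

*(c) The reduction is of either type, $\pi_0$ is uniform, and $\lambda\le e^{-c(\gamma)b}/\big(8K(1+b)\big)$.*

The counterexamples rely on extremely small action probabilities. A floor on the probabilities gives a polynomial requirement instead.

**Corollary 14 (Bounded Log-Probabilities).** *Suppose $\pi_k(a|s)\ge e^{-M}$ for all $k,s,a$. Then FKL reduction by $\lambda$ implies RKL reduction of the same type by $(1+b)(1+M)\lambda$, so Proposition 9 applies.*

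## 5. Discussion and Conclusion

For one step, an FKL smaller than the old RKL by a factor of $1+b$ guarantees improvement, and $\Psi$ gives the exact conversion. For convergence, relative reductions of the two divergences behave very differently. Any fixed per-state reduction of the RKL suffices. The FKL must shrink by a factor exponential in $b$, with an exponent that depends on whether states are averaged and on the initialization. An FKL actor can avoid this by comparing its loss with the old RKL or by bounding its log-probabilities.

Our results assume finite MDPs and exact action values. The counterexamples concern what a given reduction can certify, and do not show that a particular optimizer follows these trajectories. We have not determined the polynomial factor in Theorem 8(a) for $\gamma\le1/2$, or the subexponential factor in Theorem 8(c).

## Appendix A. Proofs

### A.1 Proofs for Sections 2 and 3: Policy Improvement

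**Proof of Lemma 1.** Monotonicity gives $TV^\pi\le V^*\le v_+$. Let $V^-$ be the minimal unregularized value function, so that $V^-(s)=\min_a(r+\gamma PV^-)(s,a)$. A deterministic policy attains it, and such a policy collects no entropy, so $V^-\ge v_-$. Entropy is nonnegative, so $V^\pi\ge V^-$, and hence $Q^\pi(s,a)\ge V^-(s)\ge v_-$. Finally, $q^\pi=\exp((Q^\pi-TV^\pi)/\tau)\ge e^{-b}$, and summing over actions gives $b\ge\log n$. ∎

**Proof of Lemma 2.** By homogeneity take $y=1$ and $x=e^t$. For $t\le0$,

$$d(1,x)-d(x,1)=(1+e^t)\big(2\tanh(t/2)-t\big)\ge0.$$

For $t\ge0$,

$$(1+t)\,d(1,x)-d(x,1)=2\big(e^t-1-t-t^2/2\big)\ge0.$$

The last claim follows by summing over actions, since $\pi'\le e^bq^\pi$. ∎

**Proof of Lemma 3.** The case $F=0$ is trivial. Let $F>0$, $u=p/m$ and $v=(1-p)/(1-m)$, so that $v<1<u$. Take any $\pi$ with $\mathrm{KL}(q\|\pi)=F$ and set $t_a=\pi_a/q_a$.

We first show that $t_a\le u$. Consider the channel that outputs $1$ with probability $m/q_a$ on input $a$, and outputs $0$ otherwise. Data processing gives $\mathrm{kl}(m,mt_a)\le F$, so $mt_a\le p$.

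Next define $\psi(t)=d(t,v)-\kappa\,d(v,t)$ with $\kappa=d(u,v)/d(v,u)$. Then

$$\psi(v)=\psi'(v)=\psi(u)=0,\qquad \psi''(t)=(t-\kappa v)/t^2.$$

If $\kappa\le1$, then $\psi$ is strictly convex beyond $v$, which contradicts $\psi(u)=0$. Thus $v<\kappa v$. On $(0,\kappa v]$ the function is concave and lies below its tangent at $v$, which is zero. If $u>\kappa v$, then on $[\kappa v,u]$ it is convex with nonpositive endpoint values. Hence $\psi\le0$ on $(0,u]$.

Now $\psi(t)$ equals $t\log t+\kappa v\log t$ plus an affine function, and $\sum_aq_at_a=1$. Therefore

$$0\ge\sum_aq_a\psi(t_a)=\mathrm{KL}(\pi\|q)-\kappa vF+\text{const},$$

where the constant does not depend on $\pi$. The policy described in the lemma has FKL $F$, RKL $\mathrm{kl}(p,m)$, and all $t_a\in\{u,v\}$. It therefore attains equality. ∎

**Proof of Theorem 4.** Averaging (1) over the start distribution gives

$$\eta(\pi_{\rm new})-\eta(\pi_{\rm old})=\tau H\,\mathbb E[R-\mathrm{KL}(\pi_{\rm new}\|q)].$$

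Lemma 3 gives (2), and using its maximizer in every state gives equality. Lemma 2, applied to that maximizer, gives $\Psi_{m(s)}(F)\le(1+b)F$.

For optimality of the factor, take a start state with two actions of rewards $1$ and $0$. Both lead to an absorbing state with zero rewards, where both policies are uniform. At the start state let $L=\log(1/m)=\log(1+e^{1/\tau})$. The range is $b=L+O(1)$ as $\tau\to0$.

Let $\pi_{\rm new}$ give the worse action probability $p=1/L$. Then

$$\frac{\mathrm{kl}(m,p)}{\mathrm{kl}(p,m)}\le\frac{-\log(1-p)}{p\,(L-\log L-1)}=\frac{1+o(1)}{b}.$$

Let $\pi_{\rm old}$ give that action a probability just below $p$. Then $\pi_{\rm new}$ is strictly worse, while $\mathbb EF\le(1+o(1))\,\mathbb ER/b$. ∎

**Proof of Proposition 5.** Write $Q=Q^{\pi_{\rm old}}$. In any state, a policy $\pi$ with FKL $F$ satisfies

$$\mathrm{KL}(\pi\|q)=\langle q-\pi,Q\rangle/\tau+\mathcal H(q)-\mathcal H(\pi)\le\|Q\|_\infty\sqrt{2F}/\tau+X,$$

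by Pinsker's inequality and $X\ge\mathcal H(q)$. By Lemma 3 the same bound holds for $\Psi_m(F)$. Jensen's inequality and (3) then give $\mathbb E\Psi_m(F)\le\mathbb ER$.

As $\pi_{\rm old}$ tends to the optimal policy $\pi^*$, we have $R\to0$ and $X\to\mathcal H(\pi^*)>0$ in every state. The first inequality of (3) therefore fails under every state weighting. ∎

### A.2 Proofs for Sections 4.2 and 4.4: Convergence

For the convergence arguments we rescale rewards so that $\tau=1$. Write

$$E_k=\|V^*-V_k\|_\infty,\qquad R_k=\mathrm{KL}(\pi_k\|q_k),\qquad F_k=\mathrm{KL}(q_k\|\pi_k),$$

$$e_k=\mathrm{KL}(\pi_k\|q_{k-1}),\qquad f_k=\mathrm{KL}(q_{k-1}\|\pi_k).$$

Since $R_k=TV_k-V_k$, monotonicity and contraction give $\|R_k\|_\infty\le E_k\le H\|R_k\|_\infty$.

**Proof of Proposition 9.** Under per-state reduction with $\lambda<1$, (1) gives $V_{k+1}\ge\lambda V_k+(1-\lambda)TV_k$. Hence $E_{k+1}\le(\lambda+(1-\lambda)\gamma)E_k$. The factor $\lambda=1$ permits a constant sequence, so $\lambda^*=1$.

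In general, (1) gives $V_{k+1}-V_k\ge R_k-e_{k+1}-\gamma H\|e_{k+1}\|_\infty$. Under reduction on average this implies

$$\mathbb E_\mu[V_{k+1}-V_k]\ge\big(1-\lambda(1+\gamma H/\mu_0)\big)\,\mathbb E_\mu R_k.$$

Also $\mathbb E_\mu R_k\ge(\mu_0/H)\,\mathbb E_\mu[V^*-V_k]$. This proves geometric convergence below the stated lower bound.

For the upper bound, return to a general $\tau$. Let $x$ and $y$ each have weight $\mu_0$ and two self-loops, with rewards $1$ and $0$. A third state has weight $1-2\mu_0$ and two zero-reward actions, leading to $x$ and $y$. The range is $H\log(1+e^{1/\tau})$.

Let $\pi$ take reward $0$ at $x$, take reward $1$ at $y$, and move from the third state to $x$. Let $\pi'$ be its mirror image. As $\tau\to0$,

$$\tau\,\mathbb E_\mu\mathrm{KL}(\pi\|q^\pi)\to\mu_0+(1-2\mu_0)\gamma H,\qquad \tau\,\mathbb E_\mu\mathrm{KL}(\pi'\|q^\pi)\to\mu_0.$$

By symmetry, the two policies can alternate at any factor above the ratio of these limits once $\tau$ is small. By continuity they may be perturbed to have full support. ∎

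**Proof of Lemma 12.** Put $M=\log\Lambda\ge0$. We prove the inequality action by action, in the form

$$d(q',\pi)\le\Lambda\,d(q,\pi)+(1+M)\,d(\pi,q').$$

If $\pi\ge q'/\Lambda$, this follows from Lemma 2. Otherwise $\pi<q'/\Lambda\le q$. The function $d(\cdot,\pi)$ is increasing beyond $\pi$, so with $t=\pi/q'$,

$$\Lambda\,d(q,\pi)\ge\Lambda\,d(q'/\Lambda,\pi)=d(q',\pi)-q'\big[M-(\Lambda-1)t\big].$$

It remains to show that $M-(\Lambda-1)t\le(1+M)\,d(t,1)$. Expanding $d(t,1/(1+M))\ge0$ gives

$$(1+M)\,d(t,1)\ge M-t\,(1+M)\log(1+M).$$

The claim follows because $(1+M)\log(1+M)\le M+M^2/2\le\Lambda-1$. ∎

**Lemma 15 (A Linear Recursion).** *Let $\sigma,\beta\ge0$ satisfy $\sigma+H\beta<1$. Suppose nonnegative sequences satisfy $w_{k+1}\le\sigma w_k+\beta E_k$ and $E_{k+1}\le\gamma E_k+w_{k+1}$ for all large $k$. Then $E_k\to0$ geometrically.*

**Proof.** Choose $\alpha>H$ with $\sigma+\alpha\beta<1$, and let $N_k=\max\{E_k,\alpha w_k\}$. Then $\alpha w_{k+1}\le(\sigma+\alpha\beta)N_k$ and $E_{k+1}\le(\gamma+1/\alpha)N_k$. Both coefficients are less than one. ∎

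**Proof of Proposition 13.** We first derive two recursions. By Lemma 2, $e_k\le(1+b)f_k$. Thus, for any number $w_k\ge H(1+b)\|f_k\|_\infty$, identity (1) gives $V_k\ge TV_{k-1}-w_k$. Consequently

$$E_k\le\gamma E_{k-1}+w_k,\qquad -w_k\le V_k-V_{k-1}\le E_{k-1}.\tag{4}$$

Let $\Lambda_k(s)=\max_aq_k(a|s)/q_{k-1}(a|s)$, which is at most $e^b$. Lemma 12 gives, in each state and for $k\ge1$,

$$F_k\le\Lambda_kf_k+(1+b)E_k.\tag{5}$$

*Part (a).* Fix a state and let $Z_k=\sum_ae^{Q_k(s,a)}$. Any two policies have action values within $\gamma b$ of each other. Hence $\Lambda_i\le e^{\gamma b}Z_{i-1}/Z_i$ and $Z_j/Z_k\le e^{\gamma b}$. The normalizers telescope, so for $j<k$,

$$\prod_{i=j+1}^k\Lambda_i\le e^{\gamma b(k-j)}e^{\gamma b}.$$

Alternatively, Lemma 1 gives $\Lambda_k\le Z_{k-1}e^{-v_-}$ and $Z_j\le e^{v_+}$. Using this for the last factor bounds the product by $e^{\gamma b(k-j-1)}e^b$. With $A=e^{\min\{\gamma,1-\gamma\}b}$ and $\sigma=\lambda e^{\gamma b}$, we conclude that

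$$\prod_{i=j+1}^k(\lambda\Lambda_i)\le A\sigma^{k-j}\qquad(0\le j\le k).$$

Unrolling $f_{k+1}\le\lambda F_k$ with (5) now gives $\|f_k\|_\infty\le Au_k$, where

$$u_1=\|f_1\|_\infty,\qquad u_{k+1}=\sigma u_k+\lambda(1+b)E_k.$$

Take $w_k=H(1+b)Au_k$. Then (4) holds and $w_{k+1}=\sigma w_k+(\lambda AK/H)E_k$. Lemma 15 applies because $\sigma+\lambda AK<1$.

*Preparation for (b) and (c).* Let $\|\cdot\|$ denote the maximum over states for per-state reduction, and the $\mu$-average for reduction on average. In both cases $\|f_k\|_\infty\le C\|f_k\|$ and $\|f_{k+1}\|\le\lambda\|F_k\|$. Take $w_k=CH(1+b)\|f_k\|$. Then (4) holds, and (5) gives

$$w_{k+1}\le\lambda\big(\|\Lambda_k\|_\infty w_k+(K/H)E_k\big).\tag{6}$$

With $\delta=Q_k-Q_{k-1}$, we also have, in each state,

$$\frac{q_{k-1}(a)}{q_k(a)}=\sum_{a'}q_{k-1}(a')\,e^{\delta(a')-\delta(a)}.\tag{7}$$

*Part (b).* Since $|\delta|\le\gamma b$, the right side of (7) is at least $q_{k-1}(a)+(1-q_{k-1}(a))e^{-2\gamma b}$. This is at least $1/\bar\Lambda$ by Lemma 1. Apply Lemma 15 to (4) and (6), with $\sigma=\lambda\bar\Lambda$ and $\beta=\lambda K/H$.

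*Part (c).* Define $\bar E_0=b$ and $\bar E_k=\gamma\bar E_{k-1}+w_k$, so that $E_k\le\bar E_k$. By (4) and (7),

$$\log\Lambda_k\le\gamma(E_{k-1}+w_k)\le\bar E_k.$$

Set $w_0=0$. Then

$$w_{k+1}\le\lambda\big(e^{\bar E_k}w_k+(K/H)\bar E_k\big)\qquad(k\ge0).\tag{8}$$

For $k\ge1$ this follows from (6). For $k=0$ it follows from $F_0\le\log n\le b$.

We show by induction that $w_k\le1/(4H)$. If this holds up to $k$, then $\bar E_j\le\gamma^jb+1/4$ for all $j\le k$. By the definition of $c=c(\gamma)$,

$$\gamma^{j+1}+\dots+\gamma^k\le(k-j+1)\,c.$$

Put $\theta=\lambda e^{cb}\le1/(8K(1+b))$. Unrolling (8) gives

$$w_{k+1}\le\frac{K(1+b)}H\sum_{j=0}^k\lambda^{k-j+1}\prod_{i=j+1}^ke^{\gamma^ib+1}\le\frac{K(1+b)}H\sum_{t\ge0}\theta^{t+1}e^t\le\frac{2\theta K(1+b)}{H}\le\frac1{4H}.$$

This completes the induction. For large $k$ we therefore have $\bar E_k\le1$. Since $\lambda(e+K)<1$, Lemma 15 applies to $(\bar E_k,w_k)$. ∎

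**Proof of Corollary 14.** Lemma 2 gives $e_{k+1}\le(1+b)f_{k+1}$ and $F_k\le(1+M)R_k$ in every state. Combine these with the assumed reduction. ∎

### A.3 Proofs for Section 4.3: Counterexamples

**Proof of Proposition 10.** *Part (a).* Each of two states has three actions: a self-loop with reward $1$, a self-loop with reward $0$, and a move to the other state with reward $0$. Here $v_-=0$ and $v_+=\tau H\log(e^{1/\tau}+2)$. In this order of actions, let

$$G\propto(1,\,e^{-N^2},\,e^{-N}),\qquad B\propto(e^{-N},\,1,\,e^{-N^2}).$$

One state uses $G$, the other uses $B$, and each update exchanges them. As $N\to\infty$ with $\tau$ fixed, their values tend to $H$ and $0$, and their targets tend to distributions of full support.

At the state using $G$, with target $q$,

$$\frac{\mathrm{KL}(q\|B)}{\mathrm{KL}(q\|G)}=\frac{q(3)N^2+O(N)}{q(2)N^2+O(N)}\to e^{-\gamma H/\tau}.$$

At the state using $B$, with target $q'$,

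$$\frac{\mathrm{KL}(q'\|G)}{\mathrm{KL}(q'\|B)}=\frac{q'(2)N^2+O(N)}{q'(3)N^2+O(N)}\to e^{-\gamma H/\tau}.$$

Both ratios are below $\lambda$ for large $N$.

*Part (b).* States $x$ and $y$ each have two self-loops, with rewards $1$ and $0$. State $x'$ can move to $x$ with reward $0$ or to $y$ with reward $1$. State $y'$ is its mirror image. Here $v_-=0$ and $v_+=\tau H\log(e^{1/\tau}+1)$.

Let $\pi$ choose reward $1$ at $x$ and reward $0$ at $y$, each with probability $1-e^{-N}$. At $x'$ it gives the zero-reward action probability $e^{-N^2}$, and at $y'$ it is uniform. Let $\pi'$ be the mirror image of $\pi$.

As $N\to\infty$, we have $V^\pi(x)\to H$ and $V^\pi(y)\to0$. The target probabilities of the zero-reward actions at $x'$ and $y'$ therefore tend to

$$\alpha=\big(1+e^{(1-2\gamma)H/\tau}\big)^{-1}\qquad\text{and}\qquad\alpha'=\big(1+e^{H/\tau}\big)^{-1}.$$

Against the target $q^\pi$, the average FKLs of $\pi$ and $\pi'$ are $(\alpha/4+o(1))N^2$ and $(\alpha'/4+o(1))N^2$. Their ratio tends to $\alpha'/\alpha<\lambda$. The reverse step is symmetric. ∎

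**Lemma 16 (Suppressing an Action).** *Let $q$ and $p$ have full support, let $p(a)\le1/2$, and let $\phi\ge2\,\mathrm{KL}(q\|p)$. There is a full-support $\pi$ with $\pi(a')\ge p(a')$ for all $a'\ne a$ such that*

$$\mathrm{KL}(q\|\pi)\le\phi,\qquad \mathrm{KL}(q'\|\pi)\ge\frac{q'(a)}{q(a)}\cdot\frac\phi2-\log n\quad\text{for every distribution }q'.$$

**Proof.** Put $D=\phi/(2q(a))$. Multiply $p(a)$ by $e^{-D}$ and divide by the resulting total mass $W\in[1/2,1]$. Then

$$\mathrm{KL}(q\|\pi)=\mathrm{KL}(q\|p)+q(a)D+\log W\le\phi.$$

Also $\pi(a)\le e^{-D}$, so $\mathrm{KL}(q'\|\pi)\ge q'(a)D-\mathcal H(q')$. ∎

**Proof of Proposition 11.** Write $c=c(\gamma)$, and fix $0<\varepsilon<\min\{1-\gamma,\ \gamma^{\ell+1},\ (c-c')/4\}$.

*Step 1: numerical inequalities.* Comparing the maximizer $\ell$ with $\ell-1$ (an empty sum if $\ell=1$) gives $(\ell+1)c\le\ell c+\gamma^\ell$. Hence $c\le\gamma^\ell$. By convexity, $\gamma+\gamma^{\ell+1}\ge\gamma^j+\gamma^{\ell+2-j}$ for $1\le j\le\ell+1$. Summing over $j$ gives $\gamma+\gamma^{\ell+1}\ge2c$.

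Let $g_k=\gamma^k$ for $k\le\ell+1$ and $g_k=\gamma$ afterwards. For $k\ge1$ set

$$u_k=1+\sum_{j=1}^{k-1}g_j-kc.$$

The two inequalities above, together with $g_1+\dots+g_\ell=(\ell+1)c$, give

$$u_k+g_k\ge1\quad(k\ge1),\tag{9}$$

$$u_{\ell+1}=1,\qquad u_{\ell+2}\ge1-\gamma^\ell(1-\gamma)\ge\max\{\gamma,1-\gamma\},\qquad u_k\ge1\quad(k\ge\ell+3).\tag{10}$$

*Step 2: the MDP.* There are $\ell+4$ states, each with $n$ actions.

- The state $\dagger$ is absorbing, with zero rewards.
- At $s_1$, one action is a self-loop with reward $1-\gamma$. The others lead to $\dagger$ with reward $0$.
- At $s_j$, for $2\le j\le\ell+1$, one action leads to $s_{j-1}$ with reward $0$. The others lead to $\dagger$ with reward $\varepsilon$.
- Each of $x$ and $y$ has one zero-reward action leading to each of $x,y,s_1,\dots,s_{\ell+1}$. Its remaining $n-\ell-3$ actions are *rewarding loops*: self-loops with reward $1-\gamma$.

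Fix $n\ge1/\varepsilon$ so large that the uniform policy has unregularized value at least $1-\varepsilon$ at $x$ and $y$. All soft values lie in $[0,1+\tau H\log n]$. Choose $\tau$ by $1/\tau=b-H\log n$, so that the range is at most $b$.

Set $\lambda=e^{-(c-4\varepsilon)/\tau}$, which is at most $e^{-c'b}$ for large $b$. Below, $o(1)$ refers to $\tau\to0$ with $\gamma,\varepsilon,n$ fixed.

*Step 3: the chain.* Outside $\{x,y\}$, use the exact update $\pi_k=q_{k-1}$, which meets any reduction requirement. For $k\le\ell+1$ we claim that

$$V_k(s_j)\le\varepsilon+o(1)\ \text{ if }k<j,\qquad V_k(s_j)=\gamma^{j-1}+o(1)\ \text{ if }k\ge j.\tag{11}$$

For $k=0$, use $V_0(s_1)\le1/n+o(1)$ and induct on $j$. For $k\ge1$, the target at $s_1$ concentrates on its loop. At $s_j$ with $j\ge2$, the exits have action value $\varepsilon+o(1)$. By induction on $k$, the move to $s_{j-1}$ has $Q_{k-1}$-value at most $\gamma\varepsilon+o(1)$ if $k<j$, and $\gamma^{j-1}+o(1)$ if $k\ge j$. The target concentrates on the exits in the first case and on this move in the second. This proves (11).

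*Step 4: the updates at $x$ and $y$.* In each of these states, obtain $\pi_k$ from Lemma 16 with $q=q_{k-1}$ and $\phi=\phi_k:=\lambda F_{k-1}$, where again $F_k=\mathrm{KL}(q_k\|\pi_k)$. This gives the required reduction whenever the lemma applies.

The base distribution $p$ is chosen as follows.

- For $k\le\ell$, take $p=q_{k-1}$.
- For $k\ge\ell+1$, mix a chosen self-loop, with weight $1-\tau$, and the uniform distribution, with weight $\tau$. Call the state *high* if this loop is rewarding and *low* if it has reward zero. Both states are low at time $\ell+1$. At time $\ell+2$, state $y$ is high and $x$ is low. They then exchange roles at every step.

For $k\le\ell+1$, the suppressed action $a_k$ is the move to $s_k$. Afterwards it is the zero-reward move to the state that is high at time $k$. It is never the chosen loop.

For $k\le\ell$, induction shows that $q_{k-1}$ concentrates on the rewarding loops. Indeed, their action values are at least $1-\varepsilon-o(1)$, while all others are at most $\gamma+o(1)$. Lemma 16 preserves this concentration, so $V_k=1+o(1)$ at $x$ and $y$.

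For $k\ge\ell+1$, the chosen loop has probability at least $1-\tau$. A high state therefore has value $1+O(\tau)$ and a low state has value $O(\tau)$, uniformly in $k$. In both phases $p(a_k)\le1/2$ for small $\tau$. Together with (11), these estimates give, uniformly in $k$,

$$J_k:=Q_k(s,a_k)-Q_{k-1}(s,a_k)\ge g_k-\varepsilon-o(1),\qquad s\in\{x,y\}.\tag{12}$$

It remains to verify $\phi_k\ge2\,\mathrm{KL}(q_{k-1}\|p)$. This is automatic for $k\le\ell$. For later $k$ it suffices that $\phi_k\ge2\log(n/\tau)$.

*Step 5: the construction continues forever.* Fix $s\in\{x,y\}$, and put

$$z_k=TV_k(s),\qquad U_k=z_{k-1}+\tau\log\phi_k.$$

We always have $z_k\le1+o(1)$. Since $s$ is low at time $\ell+1$, we also have $z_{\ell+1}\le\max\{\gamma,1-\gamma\}+o(1)$.

We prove by induction, simultaneously for both states, that $U_k\ge u_k+2\varepsilon$ and that update $k$ is defined. Initially $z_0\ge1-\varepsilon$ and $F_0\to\log\big(n/(n-\ell-3)\big)>0$. Hence $U_1\ge1-c+3\varepsilon-o(1)\ge u_1+2\varepsilon$.

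Suppose $U_k\ge u_k+2\varepsilon$. If $k\ge\ell+1$, then (10) gives

$$\phi_k=e^{(U_k-z_{k-1})/\tau}\ge e^{\varepsilon/\tau}\ge2\log(n/\tau).$$

So update $k$ is defined in all cases. Since $q_k(a_k)/q_{k-1}(a_k)=e^{(J_k-z_k+z_{k-1})/\tau}$, Lemma 16 gives

$$F_k\ge\tfrac12e^{(U_k+J_k-z_k)/\tau}-\log n\ge\tfrac14e^{(U_k+J_k-z_k)/\tau}.$$

The last inequality holds because $U_k+J_k-z_k\ge\varepsilon-o(1)$, by (9) and (12). Therefore

$$U_{k+1}\ge U_k+J_k-(c-4\varepsilon)-\tau\log4\ge u_{k+1}+2\varepsilon.$$

All error terms are uniform in $k$, so every sufficiently small $\tau$ works for the entire sequence. The values at $x$ and $y$ then alternate between $O(\tau)$ and $1+O(\tau)$ forever. ∎

### A.4 Proof for Section 4.1: The Critical Factors

**Proof of Theorem 8.** For fixed $\gamma$ and $\mu_0$ we have $K=O(b^2)$. The three parts of Proposition 13 therefore give the three lower bounds on $\lambda^*$. In part (a), $Ke^{(1-\gamma)b}=o(e^{\gamma b})$ when $\gamma>1/2$. In part (b), $K=o(\bar\Lambda)$.

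For the upper bounds in (a) and (b), choose $\tau$ in Proposition 10 so that the range equals $b$. In both examples $H/\tau=b-o(1)$. Their thresholds are then $(1+o(1))e^{-\gamma b}$ and $(1+o(1))(e^{-b}+e^{-2\gamma b})$.

For (c), apply Proposition 11 and let $c'\uparrow c(\gamma)$. Its sequence reduces the FKL per state, and hence also on average under the uniform distribution on its $\ell+4$ states. ∎
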